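\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}

\newcommand{\Xs}{\mathcal{X}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\vol}{\operatorname{vol}}
\newcommand{\gb}{\bar{\gamma}}
\newcommand{\pb}{\bar{\phi}}
\newcommand{\hb}{\bar{h}_\delta}

\title{ModelGuard Revisited:\\
A Short Proof of the Runtime Validation Guarantee}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper gives an elementary proof of the main theorem on ModelGuard, the
sampling-based model validation method of Carpenter, Ivanov, Lee and Weimer.
The theorem says that, except with probability $\delta$, the confidence
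attached to a trace labeled inconsistent is at most the fraction of parameters
that fail to explain the trace. We observe that the confidence after $K$
samples is always below $\delta^{1/K}$. The theorem then follows from the
independence of the samples, with no concentration inequality and no geometry.
The original proof also makes a stronger intermediate claim, about the volume
covered by neighborhoods of the samples. We show that this claim can fail, and
we give a short proof of a corrected version with better constants.
\end{abstract}

\section{Introduction}

Safety arguments for autonomous systems are usually made about a model, and
they apply only while the model describes the running system. Runtime model
validation checks this by asking whether some value of the model's parameters
reproduces an observed input/output trace. For a black-box model, such as a
neural network, a natural test is to try parameters at random. One success
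settles the question, but a run of failures needs a statistical
interpretation.

The ModelGuard method of \citet{carpenter2021} provides such an interpretation
for Lipschitz-continuous models. When every sample fails, it reports a number
$\gb$. Their main result (their Theorem~2) is that $\gb$ overstates the
fraction of failing parameters with probability at most $\delta$. Their proof,
the only one known to us, places a neighborhood around each sample, passes to
smaller reciprocal neighborhoods, and bounds their volumes. It then applies
Markov's inequality to the uncovered volume and Hoeffding's inequality to an
estimate of its mean, and joins the two by the law of total probability.

Guarantees for random search have a long history in robust control.
\citet{khargonekar1996} and \citet{tempo1997} independently bounded the
probability that a fresh sample beats the best of $K$ earlier ones; see also
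\citet{chen1998}. The two-case argument that ends our main proof is this
classical idea. The volume missed by fixed-radius balls around a sample is
studied by \citet{berend2012} and \citet{maurer2022} under the name of missing
mass. More recently, \citet{aguilar2026} analyzed sampling tests for Lipschitz
models, accounting for the volume that a ball loses at the boundary of the
domain.

In this work we show that the classical idea already proves the ModelGuard
theorem. The theorem asks for \emph{some} large region of failing parameters.
The original proof builds a random region from the samples and must estimate
its size. We take the set of all failing parameters, which does not depend on
the samples, and a one-line bound on $\gb$ does the rest.

Our contributions are: 1) a proof of the main theorem in a few lines, relying
on no outside result; 2) a separate short proof of the coverage claim made
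inside the original proof, under the volume bound on which that claim rests;
3) examples showing that this volume bound, and a truncation left implicit in
the original formula, cannot be dropped.

Section~\ref{sec:problem} recalls the problem. Section~\ref{sec:approach}
defines the method, proves the main theorem, and states the coverage result,
whose proof is in Appendix~\ref{app}. Section~\ref{sec:examples} contains the
examples and Section~\ref{sec:conclusion} concludes.

\section{Problem Formulation}
\label{sec:problem}

We first fix notation and then recall the validation problem of
\citet{carpenter2021}.

\subsection{Notation and Preliminaries}

\begin{definition}[Lipschitz-continuous Model]
A model has a bounded Borel parameter space $\Xs\subset\R^n$ of positive
volume, and a map $G$ that sends a parameter $x\in\Xs$ and an input $u$ to an
output $G(x,u)\in\R^p$. For a known $L>0$ and all $x,z,u$, it satisfies
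$\|G(x,u)-G(z,u)\|_\infty\le L\|x-z\|_\infty$.
\end{definition}

\begin{definition}[Parameter Coverage]
The coverage of a measurable set $\Xs'\subseteq\Xs$ is
$\lambda(\Xs')=\vol(\Xs')/\vol(\Xs)$. Thus $\lambda$ is the uniform
distribution on $\Xs$.
\end{definition}

Fix an arbitrary input/output trace $(u,y)$ and an acceptable error
$\epsilon>0$. Write
\[
 f(x)=\|G(x,u)-y\|_\infty,
 \qquad
 r(x)=\frac{\max\{f(x)-\epsilon,\,0\}}{L},
\]
and note that $|r(x)-r(z)|\le\|x-z\|_\infty$. A parameter $x$ \emph{fails} if
$f(x)>\epsilon$, or equivalently if $r(x)>0$.

\subsection{Problem Statement}

The trace is \emph{consistent} with the model if some parameter does not fail.
A decider must be right whenever it declares consistency. Otherwise it must
give a lower bound on the fraction of parameters that fail.

\begin{problem}\label{prob}
Return a truth value $\phi$ and a confidence $\gamma$ such that:
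\begin{enumerate}
\item[(a)] if $\phi$ is true, then $f(x)\le\epsilon$ for some $x\in\Xs$;
\item[(b)] if $\phi$ is false, then there is a set $\Xs'\subseteq\Xs$ with
$f>\epsilon$ on $\Xs'$ and $\gamma\le\lambda(\Xs')$.
\end{enumerate}
\end{problem}

As in the original paper, the trace is given before the samples are drawn, and
all probabilities refer to the samples.

\section{Bounded Confidence for Sample-based Validation}
\label{sec:approach}

Section~\ref{sub:decider} defines the decider and Section~\ref{sub:main}
proves the main theorem. Section~\ref{sub:coverage} is a supplement, on which
the main theorem does not depend.

\subsection{The ModelGuard Decider}
\label{sub:decider}

Let $\delta\in(0,1)$ be the overconfidence risk, and let $x_1,\dots,x_K$ be
$K\ge1$ independent samples from $\lambda$. Given a measurable function
$q:\Xs\to[0,1]$ and constants $a$ and $c$, the decider $\hb$ returns
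\begin{equation}\label{eq:decider}
 \pb=\Big[\min_{k}f(x_k)\le\epsilon\Big],
 \qquad
 \gb=1-a(S+c),
 \qquad\text{where}\quad
 S=\frac1K\sum_{k=1}^K\big(1-q(x_k)\big)^K .
\end{equation}
A negative $\gb$ may be reported as $0$ without affecting
Problem~\ref{prob}. We allow all constants with
\begin{equation}\label{eq:constants}
 a\ge\frac1\delta,
 \qquad
 c\ge\sqrt{\frac{\ln(1/\delta)}{2K}} .
\end{equation}
ModelGuard is the following special case, in which $D>0$ is a quantization
size:
\begin{equation}\label{eq:original}
 q(x)=\frac{\lfloor D\hat R_x\rfloor}{D},
 \qquad
 \hat R_x=\frac{r(x)^n}{\vol(\Xs)},
 \qquad
 a=\frac{1-\eta}{\delta-\eta},
 \qquad
 \eta=2e^{-2Kc^2}.
\end{equation}
Two details of the printed definition need attention.

\emph{The constant $c$.} The printed value is
$c_0=\sqrt{\ln(2/\delta)/(2K)}$. It gives $\eta=\delta$, so that $a$ involves
a division by zero. The original derivation keeps $c$ free, and its final
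rearrangement requires $\eta<\delta$, that is, $c>c_0$. Every such choice
satisfies~\eqref{eq:constants}, because $\delta(1-\eta)\ge\delta-\eta>0$.
Condition~\eqref{eq:constants} also admits $c_0$ itself, with any finite
$a\ge1/\delta$.

\emph{The range of $\hat R_x$.} The original paper introduces $\hat R_x$ as a
lower bound on a coverage, and so treats it as a number in $[0,1]$. We
truncate it at $1$ when the formula gives more; Section~\ref{sub:interval}
shows that the theorem is false otherwise. The positive part in our definition
of $r$ has no effect on $\gb$ when $\pb$ is false, which is the only case in
which $\gb$ is used.

\subsection{The Main Theorem}
\label{sub:main}

With the choices~\eqref{eq:original}, the following is Theorem~2 of
\citet{carpenter2021}.

\begin{theorem}\label{thm:main}
The decider $\hb$ given by~\eqref{eq:decider} and~\eqref{eq:constants}
satisfies Problem~\ref{prob} with probability at least $1-\delta$.
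\end{theorem}

\begin{proof}
Constraint (a) always holds, since the samples lie in $\Xs$.

For (b), put $\ell=\ln(1/\delta)>0$. By~\eqref{eq:constants} we have
$a^2\ge e^{2\ell}\ge2\ell$ and $c^2\ge\ell/(2K)$, so
$ac\ge\ell/\sqrt K\ge\ell/K$. Since $S\ge0$,
\begin{equation}\label{eq:key}
 \gb\;\le\;1-\ell/K\;<\;e^{-\ell/K}\;=\;\delta^{1/K}.
\end{equation}
Let $\Xs'=\{x\in\Xs: f(x)>\epsilon\}$. If $\lambda(\Xs')\ge\delta^{1/K}$, then
by~\eqref{eq:key} this set satisfies (b) whatever the samples are. If
$\lambda(\Xs')<\delta^{1/K}$, then (b) can be violated only when $\pb$ is
false, that is, when all $K$ samples lie in $\Xs'$. This has probability
$\lambda(\Xs')^K<\delta$.
\end{proof}

\begin{remark}
The original paper writes the condition in (b) as $\min_{\Xs'}f>\epsilon$. If
this minimum is required to be attained, replace $\Xs'$ in the first case by a
nonempty compact subset of coverage at least $\gb$. One exists by inner
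regularity, because~\eqref{eq:key} is strict.
\end{remark}

\begin{remark}
ModelGuard is meant to be stopped at any time, and the same proof justifies
this. Run it on an infinite sequence of samples, with constants
satisfying~\eqref{eq:constants} for each $K$. A violation at step $K$ requires
$\lambda(\Xs')^K<\delta$ and $x_1,\dots,x_K\in\Xs'$. Let $K_0$ be the least $K$
with $\lambda(\Xs')^K<\delta$; if there is none, no violation occurs. Any
violation forces $x_1,\dots,x_{K_0}\in\Xs'$, an event of probability less than
$\delta$. Hence, with probability at least $1-\delta$, Problem~\ref{prob} is
satisfied for all $K$ simultaneously.
\end{remark}

\subsection{Coverage by the Elimination Neighborhoods}
\label{sub:coverage}

The proof above makes no use of the Lipschitz constant. That constant matters
for a different question, namely how many parameters the samples themselves
certify as failing. The relevant sets were defined by \citet{carpenter2021}.

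\begin{definition}[Elimination Neighborhoods]
The elimination neighborhood and the reciprocal elimination neighborhood of
$x\in\Xs$ are
\[
 C_x=\{z\in\Xs:\|x-z\|_\infty<r(x)\},
 \qquad
 R_x=\{z\in C_x: x\in C_z\}.
\]
\end{definition}

Every $z\in C_x$ fails, since $r(z)\ge r(x)-\|x-z\|_\infty>0$. The original
proof sets out to show that $\gb$ is a lower bound for the coverage of the
particular region $C_{x_1}\cup\dots\cup C_{x_K}$. It relies on the bound
$\hat R_x\le\lambda(R_x)$, equation~(7) of that paper, which can fail near the
boundary of $\Xs$. It also applies Markov's inequality at the level $1-\gb$,
which depends on the samples. The next result avoids that step and makes the
volume bound a hypothesis.

\begin{theorem}\label{thm:coverage}
Let $\gb$ be given by~\eqref{eq:decider} and~\eqref{eq:constants}. If
$q(x)\le\lambda(R_x)$ for all $x\in\Xs$, then
\[
 \Prob\big[\lambda(C_{x_1}\cup\dots\cup C_{x_K})\le\gb\big]\le\delta .
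\]
\end{theorem}

The proof is given in Appendix~\ref{app}. Since
$\lfloor D\hat R_x\rfloor/D\le\hat R_x$, the theorem yields the original
coverage claim whenever the original volume bound holds. It also allows the
smaller constants $a=1/\delta$ and $c=\sqrt{\ln(1/\delta)/(2K)}$.

The hypothesis can be met for every model. Let
\[
 Q_x=\{z\in\Xs:\|x-z\|_\infty<r(x)/2\}.
\]
For $z\in Q_x$ we have $r(z)>r(x)/2>\|x-z\|_\infty$, so $Q_x\subseteq R_x$.
Theorem~\ref{thm:coverage} therefore always applies if $\hat R_x$ is replaced
by $\lambda(Q_x)$ in~\eqref{eq:original}. The two numbers agree when the cube
of side $r(x)$ centered at $x$ lies in $\Xs$. When $\Xs$ is a box,
$\lambda(Q_x)$ is a product of $n$ ratios of interval lengths, so it costs no
further evaluation of $G$.

\section{Examples}
\label{sec:examples}

Two examples show that the qualifications made above are necessary. In both,
$G$ is a scalar constant, $y=0$, $L=1$, and $D$ is an integer. Every parameter
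fails, so $\pb$ is always false.

\subsection{An Interval}
\label{sub:interval}

Let $\Xs=[0,1]$ and $G\equiv\epsilon+2$, and take $K$ odd and $c<1$. Without
truncation, $\hat R_x=2$ for all $x$. Then $S=-1$ and $\gb=1+a(1-c)>1$, which
exceeds the coverage of every set. Thus Theorem~\ref{thm:main} needs the
truncation.

\subsection{A Thin Rectangle}

Let $\Xs=[0,1]\times[0,w^2]$ and $G\equiv\epsilon+w$, where $w>0$. Then
$r\equiv w$ and $\hat R_x=1$, so ModelGuard has $S=0$ and $\gb=1-ac$. Each
$C_x$ lies in a vertical strip of width $2w$, so
\[
 \lambda(C_{x_1}\cup\dots\cup C_{x_K})\le2Kw .
\]
Whenever $ac<1$, a small enough $w$ makes the original coverage claim fail
with probability one. For instance, $\delta=0.1$, $\eta=0.05$, $K=10^4$ and
$w=10^{-5}$ give $a=19$, $c<0.0136$ and $\gb>0.74$, while the neighborhoods
have coverage at most $0.2$. Thus Theorem~\ref{thm:coverage} needs its
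hypothesis. Theorem~\ref{thm:main} still applies, with $\Xs'=\Xs$, although
the region used in the original proof is too small to establish it.

\section{Conclusion and Future Work}
\label{sec:conclusion}

The ModelGuard guarantee follows from the inequality $\gb<\delta^{1/K}$ and
the probability that $K$ independent samples all land in a fixed set. The
Lipschitz constant is needed only for the finer statement about the region
that the samples eliminate, which holds once the boundary is taken into
account. We proved that finer statement for fixed $K$. A version valid for all
$K$ simultaneously, with similar constants, would be useful for runtime
monitoring.

\appendix
\section{Proof of Theorem~\ref{thm:coverage}}
\label{app}

We use Hoeffding's lemma \citep{hoeffding1963}: a random variable $Y$ with
values in $[0,1]$ satisfies $\E\,e^{s(\E Y-Y)}\le e^{s^2/8}$ for all real $s$.
The first step below is due to \citet{carpenter2021}. The second adds two
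dependent nonnegative variables and applies Markov's inequality once, a device
familiar from the averaging of e-values \citep{vovk2021}.

Let $U=1-\lambda(C_{x_1}\cup\dots\cup C_{x_K})$ and $\mu=\E S\ge0$. A point $z$
is covered as soon as one sample lies in $R_z$. By Fubini's theorem,
\[
 \E U\le\int_\Xs\big(1-\lambda(R_z)\big)^K\,d\lambda(z)
     \le\int_\Xs\big(1-q(z)\big)^K\,d\lambda(z)=\mu .
\]

Put $t=4Kc$ and
\[
 W=e^{t(\mu-S-c)}+t\delta U\;\ge\;0 .
\]
Since $S$ is the average of $K$ independent variables with values in $[0,1]$,
Hoeffding's lemma with $s=t/K$ and~\eqref{eq:constants} give
\[
 \E\,e^{t(\mu-S-c)}\le e^{t^2/(8K)-tc}=e^{-2Kc^2}\le\delta .
\]
Hence $\E W\le\delta(1+t\mu)$. On the event in the theorem we have
$U\ge a(S+c)$, and so $\delta U\ge S+c$. On that event, $e^v\ge1+v$ gives
\[
 W\ge1+t(\mu-S-c)+t(S+c)=1+t\mu .
\]
By Markov's inequality at the deterministic level $1+t\mu$, the event has
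probability at most $\delta$. \qed

\end{document}
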